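\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator*{\E}{\mathbb E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\av}{av}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\GG}{\mathbb G}
\newcommand{\cT}{\mathcal T}
\newcommand{\sos}{\mathsf{sos}_d}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Lower Bounds for Detecting a Planted Clique\\ from the Value of the SOS Program}
\author{Claude}
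\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a hypothesis-testing lower bound for the Sum-of-Squares (SOS) relaxation of maximum clique. For every fixed $\eps>0$ there is a $c>0$ for which the following holds at all degrees up to $c\log n$. A test that compares the SOS value with a threshold, and that tolerates an additive error of $n^{-c\log n}$ in this value, has advantage $n^{-\Omega(1)}$ in detecting a clique of size $k\le n^{1/4-\eps}$ planted in $\GG(n,\frac12)$. Integrality gaps do not imply this, since they rule out only thresholds below the typical value. In the larger range $k\le n^{1/2-\eps}$ we prove that planting raises the expected value by at most $k\cdot n^{-\Omega(1)}$.

The proof turns dual certificates for random graphs into approximate dual certificates for planted graphs. It shows that, up to the errors above, a planted $k$-clique raises the value no more than $k^4n^{\eps}$ random edges do.
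\end{abstract}

\section{Introduction}

In the \emph{planted clique problem} \cite{Jer92,Kuc95} we are shown a graph on $n$ vertices and must decide how it was generated. Either it is a sample $G\sim\GG(n,\frac12)$, or it is the graph $G_K$ obtained from such a sample by adding all edges inside a uniformly random set $K$ of $k$ vertices. Exhaustive search succeeds for $k\ge3\log n$, and a spectral algorithm succeeds for $k=\Omega(\sqrt n)$ \cite{AKS98}. No polynomial-time test is known for $k=o(\sqrt n)$.

Much of the evidence that no such test exists comes from semidefinite programming. Write $\sos(G)$ for the value of the degree-$d$ SOS relaxation of maximum clique. The Lov\'asz theta function of a random graph has order $\sqrt n$ \cite{Juh82}, as does every fixed level of the Lov\'asz--Schrijver hierarchy \cite{FK03}. After the first polynomial lower bounds for SOS \cite{MPW15,DM15}, Raghavendra and Schramm \cite{RS15} and Hopkins, Kothari and Potechin \cite{HKP15} proved that the degree-$4$ value is $\tilde\Omega(\sqrt n)$. Barak et al.\ \cite{BHKKMP19} obtained $\sos(G)\ge n^{1/2-O(\sqrt{d/\log n})}$, and Pang \cite{Pan21} treated the program with an exact size constraint. More recently, Xu, Fu, Qiao and Tao \cite{XFQT26} removed the logarithmic factors at degree $4$, and Potechin and Xu \cite{PX26} found the leading constant for the theta function.

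These results are integrality gaps. They are often summarized, as in the abstract of \cite{RS15}, by saying that the relaxation cannot tell $G$ from $G_K$. That is a stronger statement. A gap shows that it is useless to compare $\sos$ with $k$, but a test is free to use any threshold, such as the $99$th percentile of $\sos(G)$. To see the difference, consider $\sqrt n+\omega(G)$, where $\omega$ is the clique number. This is an upper bound on the clique number which equals $(1+o(1))\sqrt n$ on a random graph, and yet it detects planted cliques of size $3\log n$.

This raises the question: does a small planted clique move the SOS value out of its usual window? The trivial bound on the shift is $k$. We know of no lower bound on the width of the window, and the fluctuations of the edge density suggest a width as small as $n^{-1/2}$. So asymptotic estimates of the value do not settle the question, even for the theta function.

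We answer it for cliques of size up to $n^{1/4-\eps}$, without estimating the value or its fluctuations. Throughout the paper, $\eps\in(0,\frac14)$ is fixed, $c=10^{-5}\eps^2$, and $n$ is sufficiently large in terms of $\eps$.

\begin{theorem}\label{thm:main}
Let $d$ be even with $2\le d\le c\log n$, and let $k\le n^{1/4-\eps}$. Then for every real $t$,
\[
\Pr[\sos(G)>t]\ \le\ \Pr[\sos(G_K)>t]\ \le\ \Pr\big[\sos(G)>t-n^{-c\log n}\big]+10n^{-\eps/5}.
\]
\end{theorem}

The \emph{advantage} of a test is its acceptance probability on $G_K$ minus its acceptance probability on $G$. By the theorem, a threshold test whose guarantee survives an error of $n^{-c\log n}$ in the computed value has advantage at most $10n^{-\eps/5}$. For tests that use the exact value we get the following.

\begin{corollary}\label{cor:exact}
For $d$ and $k$ as in Theorem~\ref{thm:main}, the test ``$\sos>t$'' has advantage at most $11n^{-\eps/5}$ for all $t$ outside a set of Lebesgue measure at most $n^{\eps/5-c\log n}$.
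\end{corollary}

The range of degrees is optimal up to the constant $c$. Indeed, the relaxation is exact once $d\ge2\omega(G)$ \cite{Lau03}, so degree $O(\log n)$ detects cliques of size $3\log n$. We expect Theorem~\ref{thm:main} to hold for all $k\le n^{1/2-\eps}$, but we do not prove this. In that range we bound the size of the shift.

\begin{theorem}\label{thm:shift}
Let $d$ be even with $2\le d\le c\log n$, and let $k\le n^{1/2-\eps}$. Then
\[
0\ \le\ \E\big[\sos(G_K)-\sos(G)\big]\ \le\ n^{\eps/2}\Big(\frac{k^2}{\sqrt n}+\frac{k}{n^{1/4}}\Big)\ \le\ 2k\,n^{-\eps/2}.
\]
\end{theorem}

Thus the expected shift is $o(1)$ for $k\le n^{1/4-\eps}$ and $o(k)$ for $k\le n^{1/2-\eps}$, whereas it is $(1-o(1))k$ for $k\gg\sqrt n$. Since $\sos(G_K)\ge k$, the theorem also gives $\E\sos(G)\ge(1-o(1))n^{1/2-\eps}$. For fixed $\eps$ this recovers the gap of \cite{BHKKMP19}, which our proof does not use.

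Theorem~\ref{thm:main} follows from a comparison that holds for all small monotone semidefinite programs with bounded certificates (Theorem~\ref{thm:general}). Informally, planting a $k$-clique makes certification no harder than adding $k^4n^\eps$ random edges. For $k\le n^{1/4-\eps}$ this is $o(n)$ edges, and no test at all can notice so few.

\paragraph{Related work.}
The distinction between refutation and testing is well known; see \cite{BBKMW21} and \cite[Section~1.2.3]{SW22}. Banks, Mohanty and Raghavendra \cite{BMR21} introduced a separate hierarchy of programs designed for testing. Hopkins et al.\ \cite{HKPRSS17} relate SOS refutation to low-degree spectral tests, for problems whose planted solution survives heavy resampling. Hsieh et al.\ \cite{HKKLMT26} derive testing lower bounds from the low-degree likelihood ratio, for statistics such as constant-size subgraph counts and after a constant amount of noise has been added. In Theorem~\ref{thm:main} no noise is added to either distribution. We are not aware of an earlier bound of this kind for cliques of polynomial size, at any degree.

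Several ideas in the proof come from earlier work. Replacing a positive semidefinite function by a sum of low-degree squares, and then passing to a random subset of the variables, is the strategy of Lee, Raghavendra and Steurer \cite{LRS15}, following \cite{CLRS16}; see \cite{KL26} for recent bounds in that line. Resampling vertices is used in \cite{HKPRSS17}. Rossman \cite{Ros14} compares a planted clique with sparse random edges in his lower bound for monotone circuits. Our monotone programs are a semidefinite relative of the monotone linear programs of \cite{OP19}. The difficulty here is that only $o(n)$ edges of noise are available. The certificates are then not of low degree in the usual sense, even after restriction, and we measure the complexity of a Fourier character by its matching number instead.

\subsection{Notation}

Logarithms are in base $2$. A graph on $[n]$ is identified with its edge set. We use $\Gamma$ for an arbitrary graph and reserve $G$ for a sample from $\GG(n,\frac12)$, so that $G_K=G\cup\binom K2$. For a graph $\alpha$, we write $V(\alpha)$ for the set of endpoints of its edges, $\alpha[W]=\alpha\cap\binom W2$ for an induced subgraph, and $\nu(\alpha)$ for the size of a largest matching.

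For a matrix, $\|\cdot\|$ is the Frobenius norm and $\ip{\cdot,\cdot}$ is the corresponding inner product. For a scalar- or matrix-valued function $f$ on graphs, let $\|f\|_s=(\E\|f(G)\|^s)^{1/s}$ and $\|f\|_\infty=\max_\Gamma\|f(\Gamma)\|$. The Fourier expansion of $f$ is $\sum_\alpha\hat f(\alpha)\chi_\alpha$, where $\chi_\alpha(\Gamma)=(-1)^{|\alpha\setminus\Gamma|}$.

For a set $B$ of pairs, $\av_Bf$ is the average of $f$ over the coordinates in $B$, and $f^{B}(\Gamma)=f(\Gamma\triangle B)$. Put $\partial_ef=\frac12(f-f^{\{e\}})$ and $\partial_\mu=\prod_{e\in\mu}\partial_e$. The operator $\av_B$ keeps the characters with $\alpha\cap B=\emptyset$, and $\partial_\mu$ keeps those with $\alpha\supseteq\mu$. Both are contractions in every norm $\|\cdot\|_s$.

\subsection{Organization}

Section~\ref{sec:overview} defines the programs, states the general comparison theorem, and constructs a certificate for the planted graph. Section~\ref{sec:main} shows that this certificate nearly satisfies its constraints and deduces the theorems. The three estimates used there are proved in Section~\ref{sec:estimates}. Appendix~\ref{app} proves the basic facts about the relaxation.

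\section{Preliminaries and Proof Overview}\label{sec:overview}

\subsection{The SOS Relaxation and Its Dual}

The degree-$d$ relaxation has a variable $y_U$ for each $U\subseteq[n]$ with $|U|\le d$. Let $M(y)$ be the block-diagonal matrix with the two blocks
\[
\big(y_{V\cup W}\big)_{|V|,|W|\le d/2}\qquad\text{and}\qquad \mathrm{diag}\big(y_U\big)_{|U|\le d}.
\]
Write $M(y)=\sum_Uy_UC_U$, where each $C_U$ is a fixed $0/1$ matrix. Then
\begin{equation}\label{eq:sos}
\sos(\Gamma)=\max\Big\{\sum_{u\in[n]}y_{\{u\}}\ :\ y_\emptyset=1,\quad y_U=0\text{ unless $U$ is a clique of }\Gamma,\quad M(y)\succeq0\Big\}.
\end{equation}
For $d=4$ this is the program of \cite{RS15}. The second block imposes $y\ge0$, and it is often omitted. All our statements and proofs hold with or without it. Without it, $d=2$ gives the theta function.

We work with the dual. Given $t$, let $b_\emptyset=t$, let $b_U=-1$ for $|U|=1$, and let $b_U=0$ for $|U|\ge2$. Sums and conditions over cliques $U$ always refer to $|U|\le d$; there are at most $n^d$ such sets.

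\begin{lemma}\label{lem:basic}
The program \eqref{eq:sos} has the following properties.
\begin{enumerate}
\item Every feasible $y$ has $|y_U|\le1$. The value lies in $[1,n]$ and does not decrease when edges are added.
\item If $\sos(\Gamma)\le t\le n$, then there is an $S\succeq0$ with $\|S\|\le n^{4d}$ such that $\ip{C_U,S}=b_U$ for every clique $U$ of $\Gamma$.
\item We have $\sos(G_K)\le\sos(G)+k$, and $\sum_\alpha|V(\alpha)|\,\widehat{\sos}(\alpha)^2\le\E\sos(G)=O(\sqrt n)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app}.

\subsection{Monotone Semidefinite Programs}

In the dual, the graph only determines which constraints are switched on, and adding edges switches on more of them. This is the structure that we use.

\begin{definition}
A \emph{monotone SDP} of size $N$ and width $w$ is a list of at most $N$ constraints $(F,C,b)$. Here $F$ is a graph on $[n]$ with $|V(F)|\le w$, the matrices $C$ are symmetric of a common dimension at most $N$, and $\|C\|,|b|\le N$. A matrix $S\succeq0$ is a \emph{certificate for $\Gamma$ with error $\eta$} if
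\[
|\ip{C,S}-b|\le\eta\qquad\text{for every constraint with }F\subseteq\Gamma.
\]
We call $\Gamma$ \emph{certified} if it has a certificate with error $0$ and norm at most $N$.
\end{definition}

The program need not be symmetric under relabeling, and its certificates need not prove anything about cliques.

\begin{theorem}[General version of Theorem~\ref{thm:main}]\label{thm:general}
Let $N=n^{4c\log n}$, $k\le n^{1/2-\eps}$ and $\delta=k^4n^{\eps-2}$. For every monotone SDP of size $N$ and width $c\log n$,
\begin{multline*}
\Pr\big[G_K\text{ has a certificate with error $1/N$ and norm at most $N^3$}\big]\\
\ge\ \Pr_{\Gamma\sim\GG(n,\frac12+\delta)}\big[\Gamma\text{ is certified}\big]-9n^{-\eps/5}.
\end{multline*}
\end{theorem}

To prove it, we choose a certificate $S(\Gamma)$ for each certified graph. We know nothing about how $S$ depends on $\Gamma$. We first average $S$ over a little noise, which preserves the constraints, and write the result as a sum of squares of smooth functions. We then remove some Fourier coefficients from these functions and evaluate them at $G_K$. The resulting matrix is positive semidefinite by construction, so the work lies in checking the linear constraints.

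The construction has parameters $\rho,L,m,j$, which are fixed in Section~\ref{sec:main}.

\subsection{Smoothing a Certificate}

A \emph{noise} is a random map $\tau$ on graphs that overwrites a set $Q_\tau$ of coordinates with values that do not depend on the input. It comes with a diagonal $0/1$ matrix $P_\tau$. We use two kinds.
\begin{itemize}
\item \emph{Edge noise.} Each pair lies in $Q_\tau$ independently with probability $\rho^2$. We set $\tau\Gamma=\Gamma\cup Q_\tau$ and $P_\tau=I$.
\item \emph{Vertex noise.} Each vertex lies in a set $Z$ independently with probability $\rho$. The set $Q_\tau$ consists of the pairs meeting $Z$, and these receive independent uniform values. The matrix $P_\tau$ is indexed like $M(y)$, and its diagonal is zero exactly at the sets that meet $Z$.
\end{itemize}
Vertex noise is needed only for Theorem~\ref{thm:shift}. For a scalar function $f$ and a matrix function $S$, define
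\[
Tf(\Gamma)=\E_\tau f(\tau\Gamma),\qquad \cT S(\Gamma)=\E_\tau P_\tau S(\tau\Gamma)P_\tau .
\]

\begin{definition}
A function $f$ is \emph{$\sigma$-smooth} if $f=\E_\tau h_\tau$, where each $h_\tau$ satisfies $\|h_\tau\|_\infty\le\sigma$ and does not depend on the coordinates in $Q_\tau$.
\end{definition}

The function $\cT S$ is smooth, but we need smooth square roots. Repeating the noise provides them, up to an exponentially small remainder.

\begin{lemma}\label{lem:squares}
Let $S$ take values in the positive semidefinite matrices of dimension at most $N$, with $\|S\|_\infty\le N$. For either noise there is a finite decomposition
\[
\cT^LS=\sum_z\pi_z\,A_z^\top A_z+S_L,
\]
in which $\pi_z\ge0$, $\sum_z\pi_z=L$, each $A_z$ is $N$-smooth, and $\|S_L\|_\infty\le2^{-L/2}N$.
\end{lemma}

\begin{proof}
Put $S_0=S$. Given a positive semidefinite function $S_l$, define
\[
Y_\tau(\Gamma)=\big(P_\tau S_l(\tau\Gamma)P_\tau\big)^{1/2},\qquad B_l=\E_\tau Y_\tau,\qquad S_{l+1}=\cT S_l-B_l^2 .
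\]
If $\tau'$ is an independent copy of $\tau$, then $S_{l+1}=\frac12\E(Y_\tau-Y_{\tau'})^2\succeq0$.

For matrices $Y,Y'\succeq0$ we have $-Y'\preceq Y-Y'\preceq Y$. By Weyl's monotonicity theorem, the positive eigenvalues of $Y-Y'$ are dominated in order by the eigenvalues of $Y$, and the absolute values of the negative ones by the eigenvalues of $Y'$. Hence $\Tr(Y-Y')^4\le\Tr Y^4+\Tr Y'^4$. By convexity, at every graph,
\[
\|S_{l+1}\|^2\le\tfrac14\E\Tr(Y_\tau-Y_{\tau'})^4\le\tfrac12\E\Tr Y_\tau^4\le\tfrac12\|S_l\|_\infty^2 .
\]
So $\|S_l\|_\infty\le2^{-l/2}N$ for all $l$. In particular $\|Y_\tau\|^2=\Tr Y_\tau^2\le\sqrt N\,\|S_l\|_\infty\le N^2$.

Telescoping gives $\cT^LS=\sum_{l<L}\cT^{L-1-l}(B_l^2)+S_L$. With $r=L-1-l$, the $l$th term is the average of $A^\top A$ over independent $\tau_1,\dots,\tau_r$, where
\[
A(\Gamma)=B_l(\tau_r\cdots\tau_1\Gamma)\,P_{\tau_r}\cdots P_{\tau_1}
=\E_\tau\big[Y_\tau(\tau_r\cdots\tau_1\Gamma)\,P_{\tau_r}\cdots P_{\tau_1}\big].
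\]
The function in brackets has norm at most $N$. It does not depend on the coordinates in $Q_\tau$, because $Y_\tau$ does not and the maps $\tau_i$ act coordinatewise. So $A$ is $N$-smooth.
\end{proof}

\subsection{Stars and the Matching Degree}

We draw the clique in two steps. Let $R$ be a uniformly random $m$-subset of $[n]$, and let $K$ be a uniformly random $k$-subset of $R$. Both are independent of $G$, and $m$ will be slightly larger than $k^2$.

One would like a smooth function to have low degree in the coordinates inside $R$. This fails at the accuracy that we need. When the noise adds $o(n)$ edges, it barely affects the character of a full star. With probability $m/n$, that star has $m-1$ edges inside $R$. Discarding such characters would cause a polynomially large error, while we must beat the quasi-polynomial size of the program. However, a character that survives the noise is very unlikely to contain a large \emph{matching} inside $R$.

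\begin{definition}
The \emph{matching degree} of $f$ is $\deg_Rf=\max\{\nu(\alpha[R]):\hat f(\alpha)\ne0\}$.
\end{definition}

Since $\nu(\alpha\triangle\alpha')\le\nu(\alpha)+\nu(\alpha')$, we have $\deg_R(fg)\le\deg_Rf+\deg_Rg$.

We sort the characters by their greedy matchings, a device similar to Penrose's partition scheme for cluster expansions \cite{Pen67}. Fix an order on $\binom{[n]}2$. The \emph{greedy matching} of a graph is found by scanning its edges in order and keeping each edge that is disjoint from those already kept. For a matching $\mu$ inside a vertex set $W$, let
\[
B(\mu,W)=\Big\{e\in\tbinom W2\setminus\mu\ :\ e\text{ is disjoint from every edge of $\mu$ that precedes }e\Big\}.
\]
By induction along the order, $\alpha[W]$ has greedy matching $\mu$ if and only if $\mu\subseteq\alpha$ and $\alpha\cap B(\mu,W)=\emptyset$. Therefore the orthogonal projection onto these characters is
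\[
\Pi^W_\mu=\av_{B(\mu,W)}\partial_\mu,\qquad\text{and}\qquad \sum_{\mu}\Pi^W_\mu=\mathrm{Id}.
\]
Define $\Pi_R=\sum_{|\mu|<2j}\Pi_\mu^R$. A greedy matching is maximal, so it has at least half as many edges as a largest matching. Also, there are at most $n^{2i}$ matchings with at most $i$ edges. It follows that
\begin{equation}\label{eq:proj}
\deg_R\Pi_Rf\le4j,\qquad \|\Pi_Rf\|_\infty\le n^{4j}\|f\|_\infty ,
\end{equation}
and that every character of $f-\Pi_Rf$ has $\nu(\alpha[R])\ge2j$.

\subsection{The Transferred Certificate}

\begin{definition}\label{def:X}
For a function $f$, let $f^\sharp$ be the random variable $(\Pi_Rf)(G_K)$. Given $S$ and its decomposition from Lemma~\ref{lem:squares}, put
\[
\tilde S=\sum_z\pi_z\,(\Pi_RA_z)^\top(\Pi_RA_z).
\]
The \emph{transferred certificate} is the random matrix $X=\tilde S(G_K)$.
\end{definition}

The matrix $X$ is always positive semidefinite. The map $f\mapsto f^\sharp$ is linear and fixes constants. The functions $\Pi_Rf$ and $\tilde S$ depend on $R$, but not on the choice of $K$ inside $R$.

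The exponent $\frac14$ arises as follows. Evaluation at $G_K$ can be controlled when $k^2\ll m$. The projection $\Pi_R$ is accurate when the noise adds many more than $m^2$ edges. The noise is undetectable when it adds $o(n)$ edges.

\section{Proof of the Main Result}\label{sec:main}

\paragraph{Parameters.}
Let $1\le k\le n^{1/2-\eps}$ and $a=\eps/5$, so that $N=n^{4c\log n}=n^{(a^2/1000)\log n}$. We set
\begin{gather*}
j=\Big\lfloor\frac a{40}\log n\Big\rfloor,\qquad J=9j,\qquad L=\lceil\log^3n\rceil,\qquad m=\lceil k^2n^a\rceil,\\
\rho=m\,n^{a-1}\log n,\qquad \lambda=4^J(k/m)^2,\qquad \zeta=n^{-aj/2}.
\end{gather*}
For large $n$ we have $k\le m\le n$, $\rho<1$, $4^J\le n^{a/2}$ and $j\ge\frac a{50}\log n\ge c\log n$. Consequently
\begin{equation}\label{eq:par}
\lambda m\le n^{-a/2}\le\frac1L,\qquad \zeta\le N^{-10},\qquad \rho\le2k^2n^{2a-1}\log n,\qquad L\rho^2\le k^4n^{\eps-2}.
\end{equation}
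The quantities $N$, $n^{J}$ and $1/\zeta$ are all $2^{O(\log^2n)}$. We call a term \emph{negligible} if it is at most $2^{-L/2+O(\log^2n)}$. Such a term is at most $\zeta$.

\subsection{A weighted norm}

For a fixed $R$, define
\[
\tn f_s=\sum_{\mu}\lambda^{|\mu|}\,\|\partial_\mu f\|_s ,
\]
where $\mu$ runs over the matchings inside $R$ with at most $J$ edges. Let $\tn f_s'$ be the same sum without the empty matching. The next three lemmas, proved in Section~\ref{sec:estimates}, say that this norm behaves well under products, that $\Pi_R$ is accurate in it, and that it controls evaluation at the planted graph.

\begin{lemma}\label{lem:product}
For scalar- or matrix-valued functions, $\tn{fg}_1\le\tn f_2\tn g_2$ and $\tn{fg}_1\le\tn f_\infty\tn g_1$.
\end{lemma}

\begin{lemma}\label{lem:smooth}
Let $f$ be $\sigma$-smooth for either noise, and let $g$ be $f$ or $\Pi_Rf$. Then
\[
\E_R\tn g_2^2\le(2\sigma)^2,\qquad \E_R\tn g_2'\le n^{-a}\sigma,\qquad \E_R\tn{f-\Pi_Rf}_2^2\le(2\zeta\sigma)^2 .
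\]
For vertex noise, every scalar function $f$ also satisfies
\begin{equation}\label{eq:infl}
\E_R\tn{\Pi_RT^Lf}_2'\le\Big(\rho\sum_\alpha|V(\alpha)|\,\hat f(\alpha)^2\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:plant}
Fix $R$, and let $h$ be a function with $\deg_Rh\le J$. Then
\[
\E_{G,K}\big\|h(G_K)-\av_{\binom K2}h(G)\big\|\le6\tn h_1'+2^{-L/2}\|h\|_\infty .
\]
In particular, $\E_{G,K}\|h(G_K)\|\le6\tn h_1+2^{-L/2}\|h\|_\infty$.
\end{lemma}

\subsection{Verifying the linear constraints}

\begin{proposition}\label{prop:transfer}
Fix either noise, let $S$ be as in Lemma~\ref{lem:squares}, and let $X$ be its transferred certificate. Then $\E\|X\|\le25LN^2$. Moreover, suppose that $|V(F)|\le j$, that $\|C\|\le N$, and that $f$ is an $N$-smooth scalar function with
\[
\ip{C,\cT^LS(\Gamma)}=f(\Gamma)\qquad\text{for all }\Gamma\supseteq F.
\]
Then
\[
\E\Big[\one[F\subseteq G_K]\cdot\big|\ip{C,X}-f^\sharp\big|\Big]\le N^{-6}.
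\]
\end{proposition}

\begin{proof}
By \eqref{eq:proj}, we have $\deg_R\tilde S\le8j$ and $\|\tilde S\|_\infty\le Ln^{8j}N^2$. Lemmas~\ref{lem:product} and~\ref{lem:smooth} give $\E_R\tn{\tilde S}_1\le4LN^2$. By Lemma~\ref{lem:plant}, $\E\|X\|$ is at most $24LN^2$ plus a negligible term. This is the first claim.

For the second, let $\one_F(\Gamma)=\one[F\subseteq\Gamma]$ and consider
\[
r=\one_F\cdot\big(\ip{C,\tilde S}-\Pi_Rf\big).
\]
We must bound $\E|r(G_K)|$. This expression shows that $\deg_Rr\le j+8j=J$ and $\|r\|_\infty\le2^{O(\log^2n)}$. By the hypothesis, the same function can be written as
\begin{equation}\label{eq:res}
r=\one_F\cdot\big(\ip{C,\tilde S-\cT^LS}+(f-\Pi_Rf)\big).
\end{equation}

To bound $\tilde S-\cT^LS$, we use the identity
\[
A^\top A-(\Pi_RA)^\top(\Pi_RA)=(A-\Pi_RA)^\top A+(\Pi_RA)^\top(A-\Pi_RA).
\]
Take $A=A_z$. By Lemma~\ref{lem:product}, Cauchy--Schwarz over $R$, and Lemma~\ref{lem:smooth}, each product on the right has expected $\tn\cdot_1$-norm at most $2\zeta N\cdot2N$. The remainder satisfies $\tn{S_L}_1\le n^{2J}2^{-L/2}N$, which is negligible. Hence
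\[
\E_R\tn{\tilde S-\cT^LS}_1\le9LN^2\zeta .
\]
Lemma~\ref{lem:smooth} also gives $\E_R\tn{f-\Pi_Rf}_1\le2N\zeta$. Finally, $\partial_\mu\one_F=0$ unless $\mu\subseteq F$, so $\tn{\one_F}_\infty\le(1+\lambda)^{j^2}\le2$. Applying Lemma~\ref{lem:product} to \eqref{eq:res}, we find
\[
\E_R\tn r_1\le2\,(9LN^3\zeta+2N\zeta)\le22LN^3\zeta .
\]
By Lemma~\ref{lem:plant} and \eqref{eq:par}, $\E|r(G_K)|\le133LN^3\zeta\le N^{-6}$.
\end{proof}

\subsection{Proof of the comparison theorem}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We use edge noise. Let $\phi(\Gamma)$ be the indicator that $\Gamma$ is certified. Let $S(\Gamma)$ be a certificate with error $0$ and norm at most $N$ if there is one, and let $S(\Gamma)=0$ otherwise. For each constraint $(F,C,b)$ we then have $\ip{C,S(\Gamma)}=b\,\phi(\Gamma)$ for all $\Gamma\supseteq F$. The noise only adds edges, so with $\psi=T^L\phi$,
\begin{equation}\label{eq:noisy}
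\ip{C,\cT^LS(\Gamma)}=b\,\psi(\Gamma)\qquad\text{for all }\Gamma\supseteq F.
\end{equation}
The function $\psi$ is $1$-smooth and takes values in $[0,1]$.

After $L$ rounds of noise, $G$ becomes an Erd\H os--R\'enyi graph of density at most $\frac12+L\rho^2\le\frac12+\delta$. Every subgraph of a certified graph is certified, so
\[
\E\psi(G)\ge\Pr_{\Gamma\sim\GG(n,\frac12+\delta)}[\Gamma\text{ is certified}].
\]

Next we show that $\psi^\sharp$ is bounded away from zero with about this probability. Let $\psi_0=\av_{\binom K2}\psi(G)$, which lies in $[0,1]$ and has mean $\E\psi(G)$. By Lemmas~\ref{lem:plant} and~\ref{lem:smooth},
\[
\E|\psi^\sharp-\psi_0|\le6\E_R\tn{\Pi_R\psi}_1'+2^{-L/2}n^{4j}+\E_R\|\Pi_R\psi-\psi\|_1\le7n^{-a}.
\]
We always have $\psi_0\le\one[\psi^\sharp\ge n^{-a}]+n^{-a}+|\psi^\sharp-\psi_0|$. Taking expectations,
\[
\Pr[\psi^\sharp\ge n^{-a}]\ge\E\psi(G)-8n^{-a}.
\]

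Now apply Proposition~\ref{prop:transfer} to \eqref{eq:noisy}, with $f=b\psi$. By Markov's inequality and a union bound, except with probability $N^{-3}+25LN^{-1/2}\le n^{-a}$ we have
\[
\|X\|\le N^{5/2}\qquad\text{and}\qquad|\ip{C,X}-b\,\psi^\sharp|\le N^{-2}\ \text{ for all constraints with }F\subseteq G_K .
\]
When this holds and $\psi^\sharp\ge n^{-a}$, the matrix $X/\psi^\sharp$ is a certificate for $G_K$ with error $1/N$ and norm at most $N^3$.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first inequality holds because $G\subseteq G_K$. Put $\eta=n^{-c\log n}$. The second is equivalent to the claim that, for all $t$,
\begin{equation}\label{eq:cdf}
\Pr[\sos(G_K)\le t+\eta]\ge\Pr[\sos(G)\le t]-10n^{-a}.
\end{equation}
This is trivial unless $1\le t\le n$. For such $t$, consider the monotone SDP with constraints $\big(\binom U2,C_U,b_U\big)$ for $|U|\le d$. It has width $d$, and it has size $N$ because $n^{4d}\le N$. By Lemma~\ref{lem:basic}, every graph with $\sos(\Gamma)\le t$ is certified. Conversely, if $S$ is a certificate for $\Gamma$ with error $1/N$ and $y$ is optimal for $\Gamma$, then
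\[
0\le\ip{M(y),S}=\sum_{U\text{ clique}}y_U\ip{C_U,S}\le t-\sos(\Gamma)+n^d/N ,
\]
so $\sos(\Gamma)\le t+\eta$. Theorem~\ref{thm:general} therefore gives
\[
\Pr[\sos(G_K)\le t+\eta]\ge\Pr_{\Gamma\sim\GG(n,\frac12+\delta)}[\sos(\Gamma)\le t]-9n^{-a}.
\]
Since $k\le n^{1/4-\eps}$, we have $\delta\le n^{-1-3\eps}$. The $\chi^2$-divergence of $\GG(n,\frac12+\delta)$ from $\GG(n,\frac12)$ is $(1+4\delta^2)^{\binom n2}-1\le4n^2\delta^2$. Their total variation distance is thus at most $n\delta\le n^{-a}$, and \eqref{eq:cdf} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
By Theorem~\ref{thm:main}, the advantage at $t$ is at most $\Pr[t-\eta<\sos(G)\le t]+10n^{-a}$. The integral of the first term over $t\in\mathbb R$ equals $\eta$. So this term exceeds $n^{-a}$ only on a set of measure at most $n^a\eta$.
\end{proof}

\subsection{Bounding the shift for larger cliques}

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
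Only the middle inequality needs proof. We use vertex noise. Let $S(\Gamma)$ be the matrix given by Lemma~\ref{lem:basic} for $t=\sos(\Gamma)$.

The matrix $P_\tau C_UP_\tau$ equals $C_U$ if $U$ avoids $Z$, and is zero otherwise. A clique of $\Gamma$ that avoids $Z$ is also a clique of $\tau\Gamma$. By induction on the number of rounds, $\ip{C_U,\cT^LS(\Gamma)}=f_U(\Gamma)$ for every clique $U$ of $\Gamma$, where
\[
f_\emptyset=T^L\sos,\qquad f_U=-(1-\rho)^L\ \text{ if }|U|=1,\qquad f_U=0\ \text{ if }|U|\ge2 .
\]
These functions are $N$-smooth. If $y$ is optimal for $G_K$, then
\[
0\le\ip{M(y),X}\le f_\emptyset^\sharp-(1-\rho)^L\sos(G_K)+\sum_{U\text{ clique of }G_K}\big|\ip{C_U,X}-f_U^\sharp\big| .
\]
By Proposition~\ref{prop:transfer}, the last sum has expectation at most $n^dN^{-6}\le N^{-5}$.

Write $\theta=\E\sos(G)$. Vertex noise and $\Pi_R$ both preserve the mean of a function, so $\Pi_Rf_\emptyset$ has mean $\theta$. Lemma~\ref{lem:plant}, inequality \eqref{eq:infl} and Lemma~\ref{lem:basic} give $\E f^\sharp_\emptyset\le\theta+6\sqrt{\rho\theta}+\zeta$. Using $(1-\rho)^L\ge1-L\rho$, we obtain
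\[
\E\sos(G_K)-\theta\le L\rho\,\E\sos(G_K)+6\sqrt{\rho\theta}+2N^{-5}.
\]
By Lemma~\ref{lem:basic}, both $\theta$ and $\E\sos(G_K)\le\theta+k$ are $O(\sqrt n)$. By \eqref{eq:par}, the right side is
\[
O\big(k^2n^{2a-1/2}\log^4n+k\,n^{a-1/4}\log n\big).
\]
The theorem follows because $2a<\eps/2$.
\end{proof}

\section{Estimates for Projected Functions}\label{sec:estimates}

In this section we prove Lemmas~\ref{lem:product}, \ref{lem:smooth} and~\ref{lem:plant}.

\subsection{Products}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
For a single pair, $\partial_e(fg)=(\partial_ef)\,g+f^{\{e\}}\,\partial_eg$. Iterating,
\[
\partial_\mu(fg)=\sum_{\mu=\mu_1\sqcup\mu_2}(\partial_{\mu_1}f)^{\mu_2}\,\partial_{\mu_2}g .
\]
Flipping coordinates preserves the uniform measure, and the Frobenius norm is submultiplicative. So for $(s,s')=(2,2)$ or $(\infty,1)$, H\"older's inequality gives
\[
\lambda^{|\mu|}\|\partial_\mu(fg)\|_1\le\sum_{\mu=\mu_1\sqcup\mu_2}\lambda^{|\mu_1|}\|\partial_{\mu_1}f\|_s\cdot\lambda^{|\mu_2|}\|\partial_{\mu_2}g\|_{s'} .
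\]
Now sum over $\mu$. Each pair of matchings $(\mu_1,\mu_2)$ occurs at most once.
\end{proof}

\subsection{Smooth functions on a random vertex set}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $p(\alpha)=\Pr[Q_\tau\cap\alpha=\emptyset]$, and write $f=\E_\tau h_\tau$ as in the definition of smoothness. Since $\hat h_\tau(\alpha)=0$ when $Q_\tau$ meets $\alpha$, Cauchy--Schwarz gives $\|\hat f(\alpha)\|^2\le p(\alpha)\E_\tau\|\hat h_\tau(\alpha)\|^2$. By Parseval's identity,
\begin{equation}\label{eq:tail}
\sum_\alpha\frac{\|\hat f(\alpha)\|^2}{p(\alpha)}\le\sigma^2 .
\end{equation}

Let $M_i(\alpha)$ be the number of matchings in $\alpha$ with $i$ edges. We claim that for $0\le i\le J$,
\begin{equation}\label{eq:count}
p(\alpha)M_i(\alpha)\le(\rho^{-1}\log n)^{2i}.
\end{equation}
This is clear for $i=0$. For $i\ge1$ we use the bound $e^{-x}x^r/r!\le1$. With edge noise,
\[
p(\alpha)M_i(\alpha)\le e^{-\rho^2|\alpha|}\frac{|\alpha|^i}{i!}\le\rho^{-2i}.
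\]
With vertex noise, put $v=|V(\alpha)|$. A set of $2i$ vertices carries at most $(2i)^i\le(\log n)^{2i}$ perfect matchings, so
\begin{equation}\label{eq:countv}
p(\alpha)M_i(\alpha)\le e^{-\rho v}\frac{v^{2i}}{(2i)!}(\log n)^{2i}\le\min\{1,\rho v\}\cdot(\rho^{-1}\log n)^{2i}.
\end{equation}
This proves \eqref{eq:count}.

For any function $g$, define $D_i(g)\ge0$ by
\[
D_i(g)^2=\sum_{\substack{\mu\text{ inside }R\\|\mu|=i}}\|\partial_\mu g\|_2^2=\sum_\alpha M_i(\alpha[R])\,\|\hat g(\alpha)\|^2 .
\]
There are at most $m^{2i}$ matchings inside $R$ with $i$ edges, and $\lambda m\le\frac12$. By Cauchy--Schwarz,
\begin{equation}\label{eq:levels}
\tn g_2\le\sum_{i=0}^J2^{-i}D_i(g),\qquad \tn g_2'\le\sum_{i=1}^J2^{-i}D_i(g).
\end{equation}
A fixed matching with $i$ edges lies inside $R$ with probability at most $(m/n)^{2i}$. By \eqref{eq:tail}, \eqref{eq:count} and the choice of $\rho$,
\begin{equation}\label{eq:Di}
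\E_RD_i(f)^2\le\sigma^2\Big(\frac{m\log n}{n\rho}\Big)^{2i}=\sigma^2n^{-2ai}.
\end{equation}
Deleting Fourier coefficients cannot increase $D_i$. So the first two bounds of the lemma follow from \eqref{eq:levels}, \eqref{eq:Di} and Minkowski's inequality.

Now let $g=f-\Pi_Rf$. If $\hat g(\alpha)\ne0$, then $\nu(\alpha[R])\ge2j$, so every maximal matching of $\alpha[R]$ has at least $j$ edges. Each matching with $i\le j$ edges therefore extends to one with $j$ edges, and $M_i(\alpha[R])\le2^jM_j(\alpha[R])$. Thus $D_i(g)^2\le2^jD_j(f)^2$ for $i\le j$, while $D_i(g)\le D_i(f)$ for $i>j$. In both cases \eqref{eq:Di} gives
\[
\E_RD_i(g)^2\le2^jn^{-2aj}\sigma^2\le\zeta^2\sigma^2 .
\]
The third bound follows from \eqref{eq:levels}.

Finally, with vertex noise the operator $T$ multiplies $\chi_\alpha$ by $p(\alpha)$. For any scalar $f$ and $1\le i\le J$, inequality \eqref{eq:countv} then gives
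\[
\E_RD_i(T^Lf)^2\le\sum_\alpha p(\alpha)M_i(\alpha)\Big(\frac mn\Big)^{2i}\hat f(\alpha)^2\le\rho\sum_\alpha|V(\alpha)|\,\hat f(\alpha)^2 .
\]
Together with \eqref{eq:levels}, this proves \eqref{eq:infl}.
\end{proof}

\subsection{Evaluation at the planted graph}

We decompose $h$ by greedy matchings inside $K$. The term of a matching $\mu$ sees only the planted edges that touch $\mu$. These form a small number of stars, and because $k^2\ll m$, planting them changes the distribution of the graph only mildly.

\begin{proof}[Proof of Lemma~\ref{lem:plant}]
Since $K\subseteq R$ and $\deg_Rh\le J$, we have $h=\sum_\mu\Pi^K_\mu h$, where $\mu$ runs over the matchings inside $K$ with at most $J$ edges. The empty matching contributes $\av_{\binom K2}h$, which takes the same value at $G$ and at $G_K$. The quantity to be bounded is thus at most
\begin{equation}\label{eq:terms}
\sum_{\substack{\mu\text{ inside }R\\1\le|\mu|\le\min\{J,k/2\}}}\Big(\frac km\Big)^{2|\mu|}\ \E\Big[\|\Pi_\mu^Kh(G_K)\|\ \Big|\ V(\mu)\subseteq K\Big].
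\end{equation}

Fix such a matching $\mu$, let $i=|\mu|$, and condition on $V(\mu)\subseteq K$. Put $F_K=\binom K2\setminus B(\mu,K)$. Every pair in $F_K$ meets $V(\mu)$. Resampling the coordinates of $G_K$ in $B(\mu,K)$ produces a graph distributed as $G\cup F_K$. By the triangle inequality, the conditional expectation in \eqref{eq:terms} is at most
\[
\E\|\partial_\mu h(G\cup F_K)\|=\E\big[\ell(G)\,\|\partial_\mu h(G)\|\big],\qquad\text{where}\quad\ell(\Gamma)=\E_K\big[2^{|F_K|}\,\one[F_K\subseteq\Gamma]\big].
\]

We bound the $L$th moment of the density $\ell$. Let $K_1,\dots,K_L$ be independent copies of the conditioned set $K$, and write $F_s=F_{K_s}$. Then
\[
\E\ell(G)^L=\E\,2^{\sum_s|F_s|-|\bigcup_sF_s|}=\E\prod_{s=1}^L2^{|F_s\cap(F_1\cup\dots\cup F_{s-1})|}.
\]
Let $W_s=(K_1\cup\dots\cup K_{s-1})\setminus V(\mu)$ and $x_s=|K_s\cap W_s|$. A pair in $F_s\cap(F_1\cup\dots\cup F_{s-1})$ either lies inside $V(\mu)$ or joins $V(\mu)$ to $K_s\cap W_s$. So there are at most $2i^2+2ix_s$ such pairs. A fixed set $W\subseteq W_s$ lies in $K_s$ with probability at most $(k/m)^{|W|}$, and $|W_s|\le Lk$. Hence, by \eqref{eq:par},
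\[
\E\big[4^{ix_s}\mid K_1,\dots,K_{s-1}\big]=\sum_{W\subseteq W_s}(4^i-1)^{|W|}\,\Pr[W\subseteq K_s]\le\Big(1+\frac{4^Jk}m\Big)^{Lk}\le e^{L\lambda m}\le3 .
\]
It follows that $\E\ell(G)^L\le\beta^L$, where $\beta=3\cdot4^{iJ}$.

We always have $\ell\le2\beta+\ell^L/(2\beta)^{L-1}$, and $\|\partial_\mu h\|_\infty\le\|h\|_\infty$. Therefore
\[
\E\big[\ell(G)\,\|\partial_\mu h(G)\|\big]\le2\beta\big(\|\partial_\mu h\|_1+2^{-L}\|h\|_\infty\big).
\]
Since $2\beta\,(k/m)^{2i}=6\lambda^i\le6$, the sum \eqref{eq:terms} is at most
\[
6\tn h_1'+6n^{2J}2^{-L}\|h\|_\infty\le6\tn h_1'+2^{-L/2}\|h\|_\infty .
\]
The last claim of the lemma follows from $\|\av_{\binom K2}h\|_1\le\|h\|_1$.
\end{proof}

\appendix
\section{Additional Proofs}\label{app}

We prove Lemma~\ref{lem:basic}. The arguments are standard. Bounding a certificate by means of a well-conditioned distribution on solutions follows Raghavendra and Weitz \cite{RW17}.

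\begin{proof}[Proof of Lemma~\ref{lem:basic}]
\emph{Part 1.} For $|V|\le d/2$, the minor of $M(y)$ on $\emptyset$ and $V$ gives $y_V^2\le y_V$, so $y_V\in[0,1]$. Every $U$ is a union of two such sets $V$ and $W$, and $y_U^2\le y_Vy_W\le1$. A single vertex gives a solution of value $1$. Adding edges only removes constraints from \eqref{eq:sos}.

\emph{Part 2.} The rows of $M(y)$ indexed by non-cliques vanish, so we delete them. Let $W$ be a uniformly random clique of $\Gamma$ with at most $d$ vertices, the empty set included. The point $y^0_U=\Pr[U\subseteq W]$ is feasible, and we claim that $M(y^0)\succeq n^{-3d}I$.

The second block has diagonal entries at least $n^{-d}$. For the first block, take a vector $q$ indexed by the cliques of size at most $d/2$, and put $q(W)=\sum_{V\subseteq W}q_V$. The quadratic form of the block at $q$ is $\E q(W)^2$. M\"obius inversion gives $q_V=\sum_{V'\subseteq V}(-1)^{|V\setminus V'|}q(V')$, so $q_V^2\le2^dn^d\,\E q(W)^2$. Summing over $V$ proves the claim.

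The program is therefore strictly feasible and bounded, so its dual attains the same value. That is, there is an $S\succeq0$ with $\ip{C_\emptyset,S}=\sos(\Gamma)$ and $\ip{C_U,S}=b_U$ for all nonempty cliques $U$. Add $t-\sos(\Gamma)$ to the $(\emptyset,\emptyset)$ entry of the first block, which affects only the constraint for $U=\emptyset$. Then
\[
n^{-3d}\Tr S\le\ip{M(y^0),S}=t-\sum_uy^0_{\{u\}}\le n ,
\]
so $\|S\|\le\Tr S\le n^{4d}$. Finally, fill the deleted rows and columns of $S$ with zeros.

\emph{Part 3.} Let $y$ be optimal for $\Gamma$, and let $Z$ be a set of vertices. Passing to a principal submatrix of $M(y)$ gives a feasible solution for the graph $\Gamma-Z$. Conversely, a solution for $\Gamma-Z$ extends by zeros to one for $\Gamma$. Hence
\[
0\le\sos(\Gamma)-\sos(\Gamma-Z)\le\sum_{u\in Z}y_{\{u\}} .
\]
Taking $\Gamma=G_K$ and $Z=K$ gives $\sos(G_K)\le\sos(G-K)+k\le\sos(G)+k$.

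Next take $\Gamma=G$ and $Z=\{u\}$. The function $\sos(G-u)$ has no Fourier coefficient with $u\in V(\alpha)$. By Parseval's identity,
\[
\sum_\alpha|V(\alpha)|\,\widehat{\sos}(\alpha)^2\le\sum_u\E\big(\sos(G)-\sos(G-u)\big)^2\le\E\sum_uy_{\{u\}}^2\le\E\sos(G).
\]

It remains to bound the mean. Let $A$ be the $\pm1$ adjacency matrix of $G$, with zero diagonal, and let $Y=(y_{\{u\}\cup\{v\}})_{u,v\in[n]}$. Then $Y\succeq(y_{\{u\}}y_{\{v\}})_{u,v}$ and $\Tr Y=\sos(G)$, and $Y$ vanishes on non-edges. So
\[
\sos(G)^2\le\sum_{u,v}Y_{uv}=\ip{I+A,Y}\le\big(1+\lambda_{\max}(A)\big)\,\sos(G).
\]
The expected spectral norm of a random symmetric sign matrix is $O(\sqrt n)$, which gives $\E\sos(G)=O(\sqrt n)$.
\end{proof}

\end{document}
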